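# Beliefs of Logarithmic Depth Suffice for (1 − 1/e − ε)-Optimal Replanning in Decentralized Active Perception

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensing agents that cannot communicate avoid redundant measurements by reasoning about what their teammates believe, what those teammates believe about others, and so on. We determine, up to a factor of $\log\log k$, how deep this reasoning must go for a team of $k$ agents to retain a constant fraction of the optimum. The setting is a Dec-POMDP with an uncontrolled environment, independent agent dynamics and sensor noise, and observed local states. At one replanning time, after an arbitrary past, each selected agent chooses a closed-loop sensing policy. The objective is the mutual information gained about the environment trajectory.

For every fixed $\varepsilon>0$, choices based on beliefs nested to depth $O(\log k)$ attain a $1-1/e-\varepsilon$ fraction of the optimum. The depth does not depend on the horizon or on the numbers of states, histories or policies. Any constant fraction requires depth $\Omega(\log k/\log\log k)$, and no depth guarantees a constant above $1-1/e$ for all $k$. At depth $d$, the worst-case loss is $k^{1/(2d)}$ up to a factor $O(d)$. The guarantees hold for every finite Bayesian team with a monotone submodular payoff. They bound the information a decision needs, not the time needed to compute it.

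## 1 Introduction

A robot that has a clue about a target should follow it, unless several teammates are about to do the same. Whether they will depends on their own clues, and on whether they expect someone else to go. This regress appears whenever a team searches or tracks without communication. An optimal Dec-POMDP policy resolves it by conditioning on the entire private history. Models such as finitely nested interactive POMDPs [13] cut it off after a few levels.

Shi, Suttle, Dorothy and Fu [19] identify reasoning about teammates' observations as a central need in cooperative perception. Their IMAS² algorithm selects $k$ agents one at a time and makes each policy a best response to all earlier ones. They prove a $1-1/e$ guarantee under a condition on successive marginal gains. In this scheme the second agent reasons about the first, the third reasons about the second's reasoning, and the chain has length $k$.

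This suggests the following question: *How many levels of mutual belief does a perception team need, and how much information is lost by stopping earlier?*

**Related work.** Belief hierarchies were formalized by Mertens and Zamir [17]. Rubinstein [18] showed that coordination can be sensitive to beliefs of arbitrarily high order. Ely and Pęski [9] showed that even the full hierarchy can omit useful correlations. One decision stage of a Dec-POMDP is commonly treated as a Bayesian team [10], and submodular guarantees for tracking are often stated per planning epoch [6].

The closest quantitative result is due to Fujii [12]. For submodular Bayesian games whose types determine the available actions, he compares private strategies with a planner who knows all types. The loss is $\Theta(\sqrt k)$ for correlated types. Our loss at depth one has the same order. His work does not consider higher-order beliefs.

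Depth also resembles a number of rounds of interaction. Parallel submodular maximization reaches $1-1/e-\varepsilon$ under a matroid constraint in a number of rounds polylogarithmic in the ground set [3]. For policy trees, that number can be exponential in the horizon. For distributed coverage, Assadi and Khanna [2] obtain loss $O(r\,k^{1/(r+1)})$ in $r$ rounds with an argument specific to coverage. Dobzinski, Nisan and Oren [7] prove a related trade-off for auctions. Kuhn, Moscibroda and Wattenhofer [16] bound the locality of graph problems. Our main lower bound adapts their cluster-tree idea, also explained in [15], to belief hierarchies.

**Our contributions.** Let $\mathrm{OPT}$ be the best gain of $k$ agents that use their full histories at the replanning time. Let $\mathrm{OPT}_d$ be the best gain when they use beliefs of depth $d$. We prove the following.

1. For fixed $\varepsilon>0$, some $d=O(\log k)$ gives $\mathrm{OPT}_d\ge(1-1/e-\varepsilon)\,\mathrm{OPT}$, with no condition on marginal gains (Theorem 1).
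2. For all $k,d\ge1$, Theorems 2 and 3 give
$$\frac{\lfloor k^{1/(2d)}\rfloor}{4d}\;\le\;\sup\frac{\mathrm{OPT}}{\mathrm{OPT}_d}\;\le\;7d\,k^{1/(2d)}.$$
3. For a fixed team with a shared random seed, one rule achieves each guarantee for all priors at once (Corollary 1).
4. No depth guarantees more than $1-(1-1/k)^k$. For the non-submodular secret-inference objective of [19], no depth guarantees any positive fraction, even with two agents (Proposition 1).

The main tool is an entropy-like functional for monotone submodular functions. Its range is logarithmic in $k$ however large the ground set is, and it satisfies an approximate Gibbs inequality.

**Assumptions and Scope.** The perception results use Assumption 1. Depth is restricted at one replanning time, and the policies chosen there may use all later observations. In receding-horizon use, the guarantee therefore applies to each epoch given its past. We make no claim about truncating beliefs at every step of a full-horizon optimum, and none about running time.

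## 2 Preliminary

**Notations.** We write $\mathcal L(\cdot\mid\cdot)$ for a conditional law and $\delta_a$ for the point mass at $a$. For a set function $g$, let $g(B\mid C)=g(B\cup C)-g(C)$. We call $g$ a *polymatroid* if it is monotone and submodular and $g(\emptyset)=0$.

Consider a finite Dec-POMDP with agents $1,\dots,N$ and horizon $T$. Its state consists of an environment state $S_{e,t}$ and local states $S_{i,t}$. Let $X_e=S_{e,0:T}$.

**Assumption 1.** The environment is an uncontrolled Markov chain. Each local state evolves from its previous value and that agent's action. Agent $i$'s observation is drawn from a law determined by $(S_{e,t},S_{i,t})$, and it includes $S_{i,t}$. The initial states and all noise variables are independent.

This is the model used for environment trajectories in [19], with the addition that agents observe their own local states.

We also use the Poisson extension of a polymatroid $g$ on a finite set $U$. For $x\in\mathbb R_{\ge0}^U$, let $R(x)$ contain each $a$ independently with probability $1-e^{-x_a}$. For $C\subseteq U$ and $y\in\mathbb R_{\ge0}^U$, define
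$$F(x\mid C)=\mathbb E\,g(R(x)\mid C),\qquad D(y\mid x,C)=\sum_a y_a\,\mathbb E\,g(a\mid C\cup R(x)),\qquad |y|_C=D(y\mid 0,C).$$
These expectations are over $R$ only. The quantity $D$ is the derivative of $F(\cdot\mid C)$ at $x$ in direction $y$. By submodularity, $D$ is nonincreasing in $x$ and $C$, and $F$ is nonincreasing in $C$. Hence $F$ is concave along nonnegative directions, and
$$D(y\mid x+y,C)\le F(x+y\mid C)-F(x\mid C)\le D(y\mid x,C),\tag{1}$$
$$D(x\mid sx,C)\le F(sx\mid C)/s\le |x|_C\qquad(s>0).\tag{2}$$
If $x$ is a probability vector, then $R(sx)$ is empty with probability $e^{-s}$, so
$$D(y\mid sx,C)\ge e^{-s}|y|_C.\tag{3}$$
For sets $B$ and $C$, the *overlap*
$$G(x)=F(x\mid C)-F(x\mid C\cup B)=g(B\mid C)-\mathbb E\,g(B\mid C\cup R(x))\tag{4}$$
is nondecreasing in $x$ and lies in $[0,g(B\mid C)]$.

Finally, if $a_1,\dots,a_k$ are drawn independently from probability vectors $z_1,\dots,z_k$, then
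$$\mathbb E\,g(\{a_1,\dots,a_k\})\ge F(z_1+\dots+z_k\mid\emptyset).\tag{5}$$
Indeed, the right side takes a Poisson(1) number of samples from each $z_i$. The expected value is concave in each sample count, so Jensen's inequality applies to one count at a time.

## 3 Leveraging Submodularity for Beliefs of Bounded Depth

### 3.1 Replanning from Nested Beliefs

The agents follow arbitrary local policies until a time $t_0$. Let $H_i$ be agent $i$'s history of actions and observations at that time, and let $H=(H_1,\dots,H_N)$. The *situation*
$$\omega=\big(\mathcal L(S_{e,t_0}\mid H),\;S_{1,t_0},\dots,S_{N,t_0}\big)$$
is what a fusion center would know about the current state. An individual agent is in general uncertain about $\omega$.

Let $\Pi_i$ be agent $i$'s set of deterministic policy trees from $t_0$ onward. A *strategy* $\sigma_i$ maps $H_i$ to an element of $\Pi_i$. A team $\mathcal K$, selected in advance, produces new action-observation records $Y_{\mathcal K}$. Its gain is
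$$\mathrm{val}(\mathcal K,\sigma)=I(X_e;Y_{\mathcal K}\mid H).$$

**Lemma 1.** *Under Assumption 1, there are polymatroids $f_\omega$ on the disjoint union of the $\Pi_i$ such that*
$$\mathrm{val}(\mathcal K,\sigma)=\mathbb E\,f_\omega(\{\sigma_i(H_i):i\in\mathcal K\}).\tag{6}$$
*The gain of stochastic policies is an average of such values.*

This is the standard consequence of conditional independence [14, 19]. All proofs are in the appendix.

Define the belief hierarchy as follows. Let $\tau_i^0$ be a constant, and set
$$W_j=(\omega,\tau_1^j,\dots,\tau_N^j),\qquad \tau_i^{j+1}=\mathcal L(W_j\mid H_i).$$
Thus $\tau_i^1$ is agent $i$'s belief about the situation, and $\tau_i^2$ is its joint belief about the situation and everyone's first-order beliefs. Each $\tau_i^{j+1}$ determines $\tau_i^j$. A *depth-$d$ strategy* draws a policy, using private randomness, from a distribution that depends only on $\tau_i^d$.

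**Problem 1.** Let $\mathrm{OPT}$ be the maximum of (6) over teams of size $k$ and all strategies. Let $\mathrm{OPT}_d$ be the maximum over teams of size $k$ and depth-$d$ strategies. Determine the worst-case ratio $\mathrm{OPT}/\mathrm{OPT}_d$.

The rest of this section and Section 4 use only the form (6). They apply to any finitely supported law of $(\omega,H)$ and any polymatroids $f_\omega$ on finite action sets. We call such an instance a *submodular Bayesian team*.

### 3.2 Forecasts of a Reference Strategy

Fix a team, labeled $1,\dots,k$, and a deterministic reference strategy $\sigma$. Its decisions $\pi_i^*=\sigma_i(H_i)$ may be highly redundant with one another. For the analysis, we remove this redundancy by capping each decision at its marginal contribution. Put
$$w_i=f_\omega(\pi_i^*\mid\{\pi_1^*,\dots,\pi_{i-1}^*\}),\qquad o_i=(\pi_i^*,w_i).$$
Let $U$ be the finite set of all values that the $o_i$ can take. For $A\subseteq U$, let $\bar A$ be its set of first coordinates and $w(A)$ the sum of its second coordinates. Using Edmonds' convolution [8], define
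$$g(A)=\min_{A'\subseteq A}\big[f_\omega(\bar A')+w(A\setminus A')\big].$$

**Lemma 2.** *For each $\omega$, the function $g$ is a polymatroid with $g(A)\le f_\omega(\bar A)$. Moreover,*
$$g(\{o_1,\dots,o_k\})=\sum_i g(\{o_i\})=f_\omega(\{\pi_1^*,\dots,\pi_k^*\}).$$

From now on, $F$ and $D$ refer to this $g$. We use two interleaved forecasts of $o_i$:
$$y_{ij}=\mathbb E[\delta_{o_i}\mid W_{j-1},\tau_i^j],\qquad u_{ij}=\mathbb E[\delta_{o_i}\mid W_j].$$
In the sequence $u_{i,j-1},\,y_{ij},\,u_{ij}$, we first reveal agent $i$'s level-$j$ belief and then everyone else's. A *seed* means auxiliary randomness independent of $(\omega,H)$.

**Lemma 3.**

*(a) The first-coordinate marginal of $y_{ij}$ is $\mathcal L(\pi_i^*\mid\tau_i^j)$.*

*(b) If $v\in\mathbb R^U$ is a function of $W_{j-1}$, $\tau_i^j$ and a seed, then $\mathbb E\langle v,u_{ij}\rangle=\mathbb E\langle v,y_{ij}\rangle=\mathbb E\,v(o_i)$.*

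*(c) If $v$ depends only on $W_{j-1}$ and a seed, these expectations also equal $\mathbb E\langle v,u_{i,j-1}\rangle$.*

### 3.3 An Entropy for Submodular Functions

We want to show that whenever the agents' level-$j$ choices are redundant, their forecasts have become sharper. Correlation rounding [4] argues in this way with Shannon entropy, but here that entropy can be as large as $\log|\Pi_i|$. Instead we measure how many samples of a forecast can be added before further samples stop contributing.

Fix $M\ge1$ and define
$$\Psi(x\mid C)=\int_{1/M}^{kM}F(sx\mid C)\,\frac{ds}{s^2},\qquad \Lambda(y\mid x,C)=\int_{1/M}^{kM}D(y\mid sx,C)\,\frac{ds}{s}.$$
Weighted integrals along rays also underlie non-oblivious local search [11]. With our weight, $\Psi$ acts as an entropy and $\Lambda$ as a cross-entropy. For example, if $g(A)=|A|$ and $x$ is a probability vector, then
$$\Psi(x\mid\emptyset)=\ln M+\sum_a x_a\min\{\ln(1/x_a),\ln(kM)\}+O(1).$$
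In general $\Lambda$ is linear in $y$, and (2) gives
$$\Lambda(x\mid x,C)\le\Psi(x\mid C)\le|x|_C\ln(kM^2).\tag{7}$$

**Lemma 4 (approximate Gibbs inequality).** *For every polymatroid and all $x,y\ge0$, the function $J(s)=F(sx\mid C)+F(sy\mid C)-F(sx+sy\mid C)$ is nonnegative and satisfies*
$$\int_0^\infty J(s)\,\frac{ds}{s^2}\le|x|_C+|y|_C.$$
*Consequently, $\Psi(y\mid C)\le\Lambda(y\mid x,C)+|x|_C+|y|_C$.*

The error does not grow with the range of integration. The next lemma gives a strict improvement when some set $B$ absorbs part of the value of $y$ while barely changing the entropy of $x$.

**Lemma 5.** *For a probability vector $x$, a vector $y\ge0$, and any sets $B$ and $C$,*
$$\begin{aligned}\Psi(y\mid C)\le{}&\Lambda(y\mid x,C)-\big(|y|_C-|y|_{C\cup B}\big)\ln M+|x|_C+2|y|_C\\&+M\big[\Psi(x\mid C)-\Psi(x\mid C\cup B)\big]+g(B\mid C)/k.\end{aligned}$$

## 4 Bounded-Depth Strategies for Coordinated Perception

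### 4.1 Truncation Algorithm and Performance Guarantee

Algorithm 1 turns any reference strategy into a depth-$d$ strategy. Each agent keeps a random number of levels of its hierarchy and samples what it would have done given only those levels.

> **Algorithm 1: Random-level truncation**
>
> **Input:** team $\mathcal K$, reference strategy $\sigma$, depth $d$.
>
> Each agent $i\in\mathcal K$, independently of the others:
> 1. draws $j$ uniformly from $\{1,\dots,d\}$;
> 2. draws $\pi_i$ from $\mathcal L(\sigma_i(H_i)\mid\tau_i^j)$;
> 3. executes $\pi_i$.

Sampling from the conditional law of an optimal decision is the device behind correlation-gap arguments [1, 12]. We analyze the mixture over levels in the manner of continuous greedy [5].

**Theorem 1.** *Let $0<\varepsilon<1$, put $\lambda=8/\varepsilon$, and suppose*
$$d\ge\lambda\big(e^{\lambda}(\ln k+2\lambda)+1\big).$$
*In every submodular Bayesian team, Algorithm 1 applied to $k$ agents has gain at least $(1-1/e-\varepsilon)\,\mathrm{val}(\mathcal K,\sigma)$. In particular,*
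$$\mathrm{OPT}_d\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.$$

For smaller depths, it suffices that all agents use one common level.

**Theorem 2.** *In every submodular Bayesian team, for all $k,d\ge1$,*
$$\mathrm{OPT}_d\ge\frac{\mathrm{OPT}}{7d\,k^{1/(2d)}}.$$

The exponent is $1/(2d)$ because each level sharpens the forecasts twice, once from $u_{i,j-1}$ to $y_{ij}$ and once from $y_{ij}$ to $u_{ij}$.

### 4.2 One Rule for All Priors

In some models a first-order belief happens to identify the whole history. A designer who knows the model exactly could then decode it. The guarantees do not depend on such decoding.

Fix $N=k$, the sets $\Pi_i$, a finite set of situations, and their functions $f_\omega$. A *prior* is any finitely supported law of $(\omega,H)$, with arbitrary history sets. A *rule* assigns a policy to every agent and every depth-$d$ belief that it can hold under any prior.

**Corollary 1.** *Let $\alpha$ be a fraction guaranteed at depth $d$ by Theorem 1 or Theorem 2. There is a distribution over rules whose expected gain is at least $\alpha\cdot\mathrm{OPT}$ under every prior.*

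The team can thus draw one rule with a shared seed, before knowing how its members' observations will be related.

## 5 Worst-Case Instances

The following instances satisfy Assumption 1 and have $N=k$. Each agent is a stationary sensor that receives a private cue and then chooses a viewing direction. The pooled cues determine the environment state at time $t_0$. The bounds therefore also hold when the hierarchy is built on the physical state in place of the fusion center's belief.

**Theorem 3.** *For all $k,d\ge1$, there is an instance with $\mathrm{OPT}>0$ and*
$$\mathrm{OPT}\ge\frac{\lfloor k^{1/(2d)}\rfloor}{4d}\,\mathrm{OPT}_d.$$
*Hence guaranteeing any fixed positive fraction of $\mathrm{OPT}$ requires $d\ge(\tfrac12-o(1))\ln k/\ln\ln k$.*

The instance is a search for one target. Each informed agent holds a list of equally likely cells. In the typical case, the team relies on one agent checking one particular cell of its list. At depth $d$, that agent cannot distinguish this cell from many others where it is not needed.

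The next examples use correlations that are invisible to the hierarchy, as in [9].

**Proposition 1.**

*(a) For every $k$, there is an instance with $\mathrm{OPT}>0$ and $\mathrm{OPT}_d=(1-(1-1/k)^k)\,\mathrm{OPT}$ for all $d$.*

*(b) Replace the objective by $I(Z;Y_{\mathcal K}\mid H)$, where $Z$ is a one-bit function of $X_e$. For every $n$, there is a two-agent instance with optimum one bit in which strategies of any depth gain $1/n$ bits.*

## 6 Conclusion

At a replanning step under Assumption 1, beliefs of depth $O(\log k)$ recover the fraction $1-1/e-\varepsilon$ for fixed $\varepsilon$, however long the past and however rich the policies. The constant $1-1/e$ is optimal for large teams, and the depth is optimal up to a factor $\log\log k$. For each fixed depth $d$, the worst-case loss is $\Theta(k^{1/(2d)})$.

Three questions remain open: closing the $\log\log k$ gap, reducing the exponential dependence on $1/\varepsilon$, and deciding whether beliefs can be truncated at every time step with a loss independent of the horizon.

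## References

[1] S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.

[2] S. Assadi, S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. *SODA*, 2018.

[3] E. Balkanski, A. Rubinstein, Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. *STOC*, 2019.

[4] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[5] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Computing*, 2011.

[6] M. Corah, N. Michael. Scalable distributed planning for multi-robot, multi-target tracking. *IROS*, 2021.

[7] S. Dobzinski, N. Nisan, S. Oren. Economic efficiency requires interaction. *STOC*, 2014.

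[8] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[9] J. Ely, M. Pęski. Hierarchies of belief and interim rationalizability. *Theoretical Economics*, 2006.

[10] R. Emery-Montemerlo, G. Gordon, J. Schneider, S. Thrun. Approximate solutions for partially observable stochastic games with common payoffs. *AAMAS*, 2004.

[11] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Computing*, 2014.

[12] K. Fujii. The power of mediators: Price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655, 2025.

[13] P. Gmytrasiewicz, P. Doshi. A framework for sequential planning in multi-agent settings. *JAIR*, 2005.

[14] A. Krause, C. Guestrin. Near-optimal nonmyopic value of information in graphical models. *UAI*, 2005.

[15] C. Coupette, C. Lenzen. A breezing proof of the KMW bound. *SOSA*, 2021.

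[16] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: Lower and upper bounds. *J. ACM*, 2016.

[17] J.-F. Mertens, S. Zamir. Formulation of Bayesian analysis for games with incomplete information. *Int. J. Game Theory*, 1985.

[18] A. Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 1989.

[19] C. Shi, W. A. Suttle, M. Dorothy, J. Fu. IMAS²: Joint agent selection and information-theoretic coordinated perception in Dec-POMDPs. *AAMAS*, 2026. arXiv:2510.20009.

## A Proofs of the Lemmas, Theorems, Corollary and Proposition

Ties in every minimization are broken by a fixed order on sets.

**Proof of Lemma 1.** Given $\omega$, generate $X=S_{e,t_0:T}$ from the initial law recorded in $\omega$. Run each $\pi\in\Pi_i$ on a separate copy of agent $i$, starting from the recorded local state and using independent noise. Let $Y_\pi$ be its record, and put $f_\omega(A)=I(X;Y_A)$.

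The records are independent given $X$. Writing $\mathsf H$ for Shannon entropy, we have for $\pi\notin A$
$$f_\omega(\pi\mid A)=\mathsf H(Y_\pi\mid Y_A)-\mathsf H(Y_\pi\mid X).$$
This is nonnegative and nonincreasing in $A$, so $f_\omega$ is a polymatroid. Given $H$, the real continuation has the law just described, and its records depend on $X_e$ only through $X$. This proves (6).

Given $H$, a stochastic policy is a random choice of tree, independent of $X_e$. The record includes the actions, so the chosen trees remain independent of $X_e$ given the record. Conditioning on the trees therefore leaves the mutual information unchanged. ∎

**Proof of Lemma 2.** The map $A\mapsto f_\omega(\bar A)$ is a polymatroid. Let $A'$ and $B'$ attain the minima for $A$ and $B$. Using $A'\cup B'$ for $A\cup B$ and $A'\cap B'$ for $A\cap B$ proves submodularity, because $w$ is additive. If $A\subseteq B$, using $B'\cap A$ for $A$ proves monotonicity. The choices $A'=A$ and $A'=\emptyset$ give $g(A)\le f_\omega(\bar A)$ and $g(\{o_i\})\le w_i$.

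Let $O=\{o_1,\dots,o_k\}$. Diminishing returns gives $f_\omega(\bar A')\ge w(A')$ for every $A'\subseteq O$. Hence
$$\sum_i w_i\le g(O)\le\sum_i g(\{o_i\})\le\sum_i w_i.$$
The sum of the $w_i$ telescopes to $f_\omega(\{\pi_1^*,\dots,\pi_k^*\})$. ∎

**Proof of Lemma 3.** The conditional law of $W_{j-1}$ given $H_i$ is $\tau_i^j$. Thus $H_i$ and $W_{j-1}$ are independent given $\tau_i^j$. Since $\pi_i^*$ is a function of $H_i$, part (a) follows. Parts (b) and (c) are the tower property, since $W_j$ determines $(W_{j-1},\tau_i^j)$. ∎

**Proof of Lemma 4.** We suppress $C$. Subadditivity of $g$ gives $J\ge0$. Put $z=x+y$ and $\varphi(s)=F(sz)/s$. By (1),
$$sD(x\mid sz)\le F(sz)-F(sy),\qquad sD(y\mid sz)\le F(sz)-F(sx).$$
Therefore
$$-\varphi'(s)=\frac{F(sz)-sD(x\mid sz)-sD(y\mid sz)}{s^2}\ge\frac{J(s)}{s^2}.$$
Integrating, with $\varphi(0^+)=|x|+|y|$ and $\varphi\ge0$, gives the first claim. For the second, (1) gives
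$$F(sy)=F(sz)-F(sx)+J(s)\le sD(y\mid sx)+J(s).$$
Integrate this against $ds/s^2$ over $[1/M,kM]$. ∎

**Proof of Lemma 5.** Write $F=F(\cdot\mid C)$ and $F^B=F(\cdot\mid C\cup B)$, so that $F=F^B+G$ with $G$ as in (4).

For $s\in[1/M,k]$, put $t=Ms\in[1,kM]$. By monotonicity of $G$, inequality (1), and concavity of $F^B$ in direction $y$,
$$\begin{aligned}G(sy)&\le G(tx+sy)\\&=G(tx)+[F(tx+sy)-F(tx)]-[F^B(tx+sy)-F^B(tx)]\\&\le G(tx)+sD(y\mid tx,C)-\tfrac1M\big[F^B(tx+ty)-F^B(tx)\big].\end{aligned}$$
Integrate against $ds/s^2=M\,dt/t^2$, and apply Lemma 4 with the set $C\cup B$ to the last bracket. This yields
$$\int_{1/M}^{k}G(sy)\frac{ds}{s^2}\le M\int_1^{kM}G(tx)\frac{dt}{t^2}+\int_1^{kM}D(y\mid tx,C)\frac{dt}{t}-\int_1^{kM}F^B(ty)\frac{dt}{t^2}+|x|_C+|y|_C.$$

Since $G\ge0$, the first integral on the right is at most $\Psi(x\mid C)-\Psi(x\mid C\cup B)$. By (3) and $e^{-t}\ge1-t$, the second is at most
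$$\Lambda(y\mid x,C)-|y|_C\int_{1/M}^1\frac{1-t}{t}\,dt\le\Lambda(y\mid x,C)-|y|_C(\ln M-1).$$

Two terms of $\Psi(y\mid C)$ remain. One is
$$\int_k^{kM}G(sy)\,\frac{ds}{s^2}\le\frac{g(B\mid C)}{k}.$$
The other is $\int_{1/M}^{kM}F^B(sy)\,ds/s^2$. Its part over $[1,kM]$ cancels the negative integral above. Its part over $[1/M,1]$ is at most $|y|_{C\cup B}\ln M$ by (2). Adding these bounds proves the lemma. ∎

**Proof of Theorem 1.** We may assume the reference gain is positive and scale it to $1$. By Lemmas 2 and 3, for every $j$,
$$\mathbb E\sum_i|y_{ij}|_\emptyset=\mathbb E\sum_i|u_{ij}|_\emptyset=1.\tag{8}$$
Set $M=e^\lambda$, $L=\ln(kM^2)$ and $\kappa=\lambda L$.

*Step 1: the sampled sets.* Using a fresh seed at each level, draw
$$B_j=R\Big(\tfrac1d\sum_i y_{ij}\Big),\qquad A_j=B_1\cup\dots\cup B_j,\qquad A_0=\emptyset.$$
Let $v_j=\mathbb E\,g(A_j)$ and $\Delta_j=v_j-v_{j-1}\ge0$.

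Given $W_d$, the set $A_d$ has the law of $R(\sum_i z_i)$, where $z_i=\frac1d\sum_j y_{ij}$. By Lemma 3(a), the first coordinate of a sample from $z_i$ has the law of agent $i$'s choice in Algorithm 1. By (5) and Lemma 2, the algorithm's gain is at least $v_d$.

*Step 2: the potential.* For $0\le j\le d$, define
$$Q_j=\mathbb E\min_{C\supseteq A_j}\Big[\kappa\,g(C\mid A_j)+\sum_i\Psi(u_{ij}\mid C)\Big].$$
Taking $C=A_j$ and using (7) and (8) shows that $0\le Q_j\le L$.

Fix $j\ge1$, and let $C$ be the minimizer in $Q_{j-1}$. It depends only on $W_{j-1}$ and earlier seeds. Abbreviate $B=B_j$, $x_i=u_{i,j-1}$, $y_i=y_{ij}$ and $u_i=u_{ij}$.

Since $\kappa\,\mathbb E\,g(C\mid A_{j-1})\le L$, we have $\mathbb E\,g(C)\le v_{j-1}+1/\lambda$. Lemma 3 and submodularity give
$$r:=\mathbb E\sum_i|y_i|_C=\mathbb E\sum_i g(o_i\mid C)\ge1-\mathbb E\,g(C)\ge1-v_{j-1}-1/\lambda.\tag{9}$$
With $z=\frac1d\sum_i y_i$, inequality (2) gives
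$$m:=\mathbb E\sum_i|y_i|_{C\cup B}\le\mathbb E\sum_i|y_i|_{A_j}=d\,\mathbb E\,D(z\mid z,A_{j-1})\le d\,\Delta_j.\tag{10}$$
Comparing the minimizer $C$ with $C\cup B$ gives, for every realization,
$$\sum_i\big[\Psi(x_i\mid C)-\Psi(x_i\mid C\cup B)\big]\le\kappa\,g(B\mid C).\tag{11}$$
Also $\mathbb E\,g(B\mid C)\le\Delta_j$, because $C\supseteq A_{j-1}$.

*Step 3: one level.* By Lemma 3(b) and (7),
$$\mathbb E\,\Lambda(u_i\mid y_i,C)=\mathbb E\,\Lambda(y_i\mid y_i,C)\le\mathbb E\,\Psi(y_i\mid C).$$
Lemma 4 and (8) then give
$$\mathbb E\sum_i\Psi(u_i\mid C)\le\mathbb E\sum_i\Psi(y_i\mid C)+2.$$
Likewise, Lemma 3(c) and (7) give $\mathbb E\,\Lambda(y_i\mid x_i,C)\le\mathbb E\,\Psi(x_i\mid C)$. Apply Lemma 5 to each realization, sum over the $k$ agents, and use (8) and (11):
$$\mathbb E\sum_i\Psi(y_i\mid C)\le\mathbb E\sum_i\Psi(x_i\mid C)-\lambda(r-m)+3+(M\kappa+1)\Delta_j.$$
The set $C\cup B$ is feasible in $Q_j$. It satisfies $g(C\cup B\mid A_j)\le g(C\mid A_{j-1})$ and $\Psi(u_i\mid C\cup B)\le\Psi(u_i\mid C)$. Hence
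$$Q_j\le Q_{j-1}+5-\lambda(r-m)+(M\kappa+1)\Delta_j.$$
Put $n=d+ML+1$. Substituting (9) and (10) and dividing by $\lambda\ge1$ gives
$$n\,\Delta_j\ge1-\frac6\lambda-v_{j-1}+\frac{Q_j-Q_{j-1}}{\lambda}.\tag{12}$$

*Step 4: solving the recursion.* Let $\tilde v_j=v_j-Q_j/(n\lambda)$ and $\gamma=1-7/\lambda$. Since $0\le Q_j\le L\le n$, we have $v_j-1/\lambda\le\tilde v_j\le v_j$. Thus (12) implies
$$n(\tilde v_j-\tilde v_{j-1})\ge\gamma-\tilde v_{j-1}.$$
As $\gamma-\tilde v_0\le1$, induction gives $\gamma-\tilde v_d\le(1-1/n)^d\le e^{-d/n}$. The hypothesis on $d$ says that $d\ge\lambda(ML+1)$, so
$$e^{-d/n}\le\frac1e+\Big(1-\frac dn\Big)\le\frac1e+\frac1\lambda.$$
Therefore $v_d\ge1-1/e-8/\lambda=1-1/e-\varepsilon$. ∎

**Proof of Theorem 2.** Take an optimal team and strategy as the reference, scale so that $\mathrm{OPT}=1$, and let $\rho=\mathrm{OPT}_d$. For $1\le j\le d$, draw $B_j=R(\sum_i y_{ij})$. The strategy in which every agent samples at level $j$ has depth at most $d$. By (2), (5) and Lemmas 2 and 3(a),
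$$\mathbb E\sum_i|y_{ij}|_{B_j}\le\mathbb E\,g(B_j)\le\rho.\tag{13}$$

Set $M=k^{1/(2d)}$ and $s_j=k/M^{2j}$, so that $s_0=k$ and $s_d=1$. Put $P_0=0$, and for $j\ge1$ define
$$P_j=\mathbb E\min_C\Big[g(C)+\frac1{s_j}\sum_iF(s_ju_{ij}\mid C)\Big].$$
We claim that $P_j\le P_{j-1}+2(M+1)\rho$.

Let $C$ be the minimizer in $P_{j-1}$, with $C=\emptyset$ if $j=1$. It is a function of $W_{j-1}$. Write $B=B_j$, $x_i=u_{i,j-1}$, $y_i=y_{ij}$, $u_i=u_{ij}$, $s=s_{j-1}$ and $t=s/M=Ms_j$. By monotonicity, (1) and (2),
$$F(s_ju_i\mid C\cup B)\le F(ty_i+s_ju_i\mid C\cup B)\le t|y_i|_B+s_jD(u_i\mid ty_i,C).$$
By Lemma 3(b), (2) and (4),
$$\mathbb E\,D(u_i\mid ty_i,C)\le\mathbb E\,F(ty_i\mid C)/t\le\mathbb E|y_i|_B+\mathbb E\,G(ty_i)/t.$$
Using $C\cup B$ in $P_j$ and applying (13), we obtain
$$P_j\le\mathbb E\,g(C)+(M+2)\rho+\frac1t\,\mathbb E\sum_iG(ty_i).\tag{14}$$

If $j=1$, then $G\le g(B)$ and $k/t=M$, so the last term is at most $M\rho$. This proves the claim for $j=1$.

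If $j\ge2$, then (1) and (4) give
$$G(ty_i)\le G(sx_i+ty_i)\le G(sx_i)+tD(y_i\mid sx_i,C).$$
Minimality of $C$ gives $\sum_iG(sx_i)\le s\,g(B\mid C)$. Lemma 3(c) and (2) give $\mathbb E\,D(y_i\mid sx_i,C)\le\mathbb E\,F(sx_i\mid C)/s$. So the last term of (14) is at most
$$M\rho+\frac1s\,\mathbb E\sum_iF(sx_i\mid C),$$
which proves the claim.

It follows that $P_d\le4dM\rho$. On the other hand, integrating (3) gives $F(u\mid C)\ge(1-1/e)|u|_C$ for every probability vector $u$. The minimizer $C$ in $P_d$ is a function of $W_d$, so Lemma 3(c) yields
$$P_d\ge(1-1/e)\,\mathbb E\Big[g(C)+\sum_i g(o_i\mid C)\Big]\ge1-1/e.$$
Hence $\rho\ge(1-1/e)/(4dM)\ge1/(7dM)$. ∎

**Proof of Corollary 1.** The set of rules is a product of finite sets, and hence a compact Hausdorff space. For a prior $P$ and a rule $c$, let $\phi_P(c)$ be the gain of $c$ under $P$ minus $\alpha\,\mathrm{OPT}(P)$. This depends on finitely many coordinates of $c$, so it is continuous.

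Take priors $P_1,\dots,P_n$ and a probability vector $p$. Form a new prior by drawing $l\sim p$, sampling from $P_l$, and appending $l$ to every history. By induction on the level, each agent's hierarchy is the one it has under $P_l$. The new optimum is $\sum_lp_l\,\mathrm{OPT}(P_l)$. Applying the relevant theorem and fixing the agents' randomness, we get a rule $c$ with $\sum_lp_l\,\phi_{P_l}(c)\ge0$.

The finite minimax theorem now gives a distribution $\nu$ over rules with $\int\phi_{P_l}\,d\nu\ge0$ for all $l$. The sets $\{\nu:\int\phi_P\,d\nu\ge0\}$ are weak-* closed in the compact space of Radon probability measures on rules. Any finitely many of them intersect, so all of them do. ∎

**Construction common to Section 5.** We specify a variable $\omega$, private cues that jointly determine it, and a string of fresh fair bits. The environment state contains the time index and the following data:

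- At time $0$, it holds $\omega$ and all cues. Each agent observes its own cue.
- At time $t_0=1$, it holds only $\omega$. The agents receive no new information and choose their directions.
- At time $2$, it holds $\omega$ and the fresh bits. Each agent obtains a reading determined by this state and its direction.

An agent's local state is its last direction, which is a fixed default until it chooses at $t_0$. Assumption 1 holds. The pooled belief at $t_0$ is a point mass, so the situation can be identified with $\omega$. The value $f_\omega(A)$ is the entropy of the readings in $A$ given $\omega$.

**Proof of Theorem 3.** Let $\beta=\lfloor k^{1/(2d)}\rfloor$. We may assume $\beta\ge2d$, since otherwise the bound follows from $\mathrm{OPT}\ge\mathrm{OPT}_d$.

The target cell $\omega$ is uniform on $\mathbb Z_q$, where $q=2k\beta$. Directions are cells. An agent reads one common fresh bit if it points at $\omega$, and reads nothing otherwise. The gain, in bits, is the probability that some agent points at $\omega$.

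*Step 1: classes and links.* Put $n_{-1}=1$ and $n_h=\beta^h$ for $h\ge0$. The classes are $h\in\{-1,0,2,3,\dots,2d\}$, and each has numbered positions.

- An odd class is a kind of cue. It has $n_{2d-1}$ positions, called *slots*.
- An even class is a kind of target. Its positions are called *ports*. There are $n_{2d-2}$ of them if $h<2d$, and $n_{2d}$ if $h=2d$.

The first $n_h$ positions of class $h$ are *low*. Every other position lies in $(n_{j-2},n_j]$ for a unique $j$ with $h<j\le2d-1$ and $j\equiv h\pmod2$. Call that position *$j$-high*. Define weights by $\mu_{-1}=\mu_0=1$ and
$$\mu_{j+1}=\frac{n_j-n_{j-2}}{n_{j+1}}\sum_{h<j,\;h\equiv j\ (\mathrm{mod}\ 2)}\mu_h\qquad(1\le j\le2d-1).$$
By induction, $\mu_h\le2/\beta$ for $h\ge2$, and the weights of each parity sum to at most $1+2d/\beta\le2$.

Link the low slot of class $-1$ to the low port of class $0$, with mass $1$. Link each $j$-high position of each class $h$ to each low position of class $j+1$, with mass $\mu_h/n_{j+1}$. The links at any position of class $h$ then have total mass $\mu_h$. A *random link* at a position is drawn in proportion to mass.

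For $1\le\theta\le2d-1$ and a class $h\le\theta$ of the same parity as $\theta$, the definition gives two properties.

- **(L1)** A link at a position $p\le n_\theta$ ends in a class at most $\theta+1$, at a position at most $n_{\theta+1}$.
- **(L2)** At a position $p>n_\theta$, the law of the other end of a random link does not depend on $h$.

*Step 2: the cues.* Let $\bar\mu\le2$ be the total weight of the even classes. Independently of $\omega$, draw a target class $h$ with probability $\mu_h/\bar\mu$. Assign its ports to distinct agents uniformly at random, which is possible because $n_{2d}\le k$.

At each port, independently draw a random link. If it ends at slot $p$ of class $c$, the assigned agent is told $c$ and a list of $n_{2d-1}$ distinct cells. The list is uniform subject to having $\omega$ in slot $p$. Unassigned agents receive a blank.

Each agent also receives a share in $\mathbb Z_q$. The shares are uniform subject to summing to $\omega$, so the pooled cues determine $\omega$. A single share is independent of $\omega$ and all classes and lists taken together. By induction on the level, no belief $\tau_i^j$ depends on a share.

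A given agent receives a given link with probability equal to its mass divided by $k\bar\mu$. Its list is uniform and independent of that link. Hence, given its history, the slot containing $\omega$ is uniform, and the link is a random link at that slot.

*Step 3: indistinguishability.* We claim the following for $1\le t\le d$ and $\theta=2(d-t)+1$.

> If agent $i$ has class at most $\theta$, then $\tau_i^t$ is a function of its list alone. This function is invariant under permutations of the first $n_\theta$ entries.

For $t=1$, the belief is uniform on the list, so the claim holds.

Let $t\ge2$, and let agent $i$ have class $c\le\theta$. Its own belief $\tau_i^{t-1}$ has the required invariance by induction. Consider the joint law of the teammates' depth-$(t-1)$ beliefs, given $c$, the cell $\omega$, and the slot $p$ containing it. The other entries of the list do not affect this law. It suffices to show that the law does not depend on $c$, and that it is the same for all $p\le n_\theta$.

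For $p>n_\theta$, this follows from (L2).

For $p\le n_\theta$, property (L1) shows that the target has class $h\le\theta+1\le2d-2$ and that agent $i$ occupies one of its first $n_{\theta+1}$ ports. Every such target has $n_{2d-2}$ ports.

By (L1) with $\theta+1$, a teammate at one of the first $n_{\theta+1}$ ports has class at most $\theta+2$ and has $\omega$ among its first $n_{\theta+2}$ entries. By induction, the law of its depth-$(t-1)$ belief depends only on its identity and on $\omega$. At every later port, (L2) shows that the law of the cue does not depend on $h$.

The remaining ports are assigned uniformly to the teammates, and their classes and lists are independent given $\omega$ and $h$. So the joint law depends neither on $h$ nor on which of the first $n_{\theta+1}$ ports agent $i$ occupies. The claim follows.

*Step 4: the values.* Suppose every informed agent points at its first entry. The team then succeeds whenever the target has class $0$, so $\mathrm{OPT}\ge1/\bar\mu$.

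Under a depth-$d$ strategy, success implies one of four events.

1. *The target has class at least $2$.* This has probability at most $2d/(\beta\bar\mu)$.
2. *An agent of class at least $3$ points at $\omega$.* A given agent has class $c$ with probability $n_{2d-1}\mu_c/(k\bar\mu)$, and then succeeds with probability at most $1/n_{2d-1}$. The total is at most $2(d-1)/(\beta\bar\mu)$.
3. *The target has class $0$ and an agent of class $-1$ points at $\omega$.* There is exactly one such agent. Its list is uniform and has $\omega$ in slot $1$. By Step 3 with $t=d$, the law of its choice is invariant under permutations of the first $\beta$ entries. The probability is at most $1/(\beta\bar\mu)$.
4. *An agent with a blank points at $\omega$.* This has probability at most $k/q\le1/(\beta\bar\mu)$.

Thus $\mathrm{OPT}_d\le4d/(\beta\bar\mu)$, which proves the bound. A guaranteed fraction $\alpha$ forces $k<(4d/\alpha+1)^{2d}$, and the statement about depth follows. ∎

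**Proof of Proposition 1.** (a) Let the cues $c_1,\dots,c_k$ be independent and uniform on $\mathbb Z_k$, and put $\omega=(c_i-c_1)_{i\le k}$. There are fresh bits $b_z$ for $z\in\mathbb Z_k$. Agent $i$, pointing in direction $a\in\mathbb Z_k$, reads $b_{a-\omega_i}$. The choices $a=c_i+i$ read all $k$ bits, so $\mathrm{OPT}=k$.

Each single cue is independent of $\omega$. By induction, every $\tau_i^j$ is constant. The directions chosen by any depth-$d$ strategy are therefore independent of $\omega$. Given those directions, the indices read by agents $2,\dots,k$ are independent and uniform. The expected number of distinct bits read is $k(1-(1-1/k)^k)$.

(b) Let $c_1,c_2$ be independent and uniform on $\mathbb Z_n$, and put $\omega=c_2-c_1$. The fresh bits are $Z$ and $b_z$ for $z\in\mathbb Z_n$. Agent $1$ reads $b_{a_1}$, and agent $2$ reads $Z\oplus b_{a_2-\omega}$.

The readings reveal $Z$ if $a_2-a_1=\omega$, and are independent of $Z$ otherwise. The choices $a_i=c_i$ always succeed. All beliefs are again constant, so a strategy of any depth succeeds with probability $1/n$. ∎
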